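# Revenue Maximization for Repeated Ad Auctions When the Top Value Is Hidden

Claude

*Autonomous unpublished manuscript*

## Abstract

An auctioneer can learn a reserve price by running Generalized Second Price auctions and inverting the equilibrium bids. The equilibrium does not determine the top bid, however, so the highest value in each round cannot be recovered. We determine what this costs over $M$ rounds with regular value distributions, and make three contributions, stated here for a unique best slot. First, a $(1-\epsilon)$-optimal reserve takes $\Theta(\epsilon^{-4})$ rounds of zero-reserve sampling instead of $\Theta(\epsilon^{-3})$, and the optimal sample size is $\Theta(M^{4/5})$. Second, we bound from below the relative loss of every policy that updates the reserve $B$ times. Third, we give an algorithm with a guarantee of the same form. Up to a logarithmic factor in the second term, the optimal loss is
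$$M^{-1/3}+2^{-\Theta(B)}M^{-1/(4+\eta)},\qquad \eta=2^{-2^{\Theta(B)}}.$$
Thus $\Theta(\log\log\log M)$ updates are necessary and sufficient to come within a logarithmic factor of $M^{-1/4}$, while any polynomial improvement takes $\Theta(\log M)$ updates.

## 1 Introduction

Search engines sell ad slots through repeated Generalized Second Price (GSP) auctions. With i.i.d. regular values, a suitable reserve price makes GSP revenue-optimal (Myerson 1981; Edelman and Schwarz 2010), but this price has to be learned. Rong, Qin, An, and Liu (2017) argued that frequent updates of the reserve are impractical. They proposed to sample for $\tau$ of the $M$ rounds at zero reserve, recover the values from the lowest-revenue Symmetric Nash Equilibrium (SNE), and then deploy one estimate. Up to logarithms, their program gives $\tau=M^{3/4}$ and a relative loss of $M^{-1/4}$.

The recovery step misses one value. The top bid is nobody's price, and the equilibrium only requires it to be at least the second bid (Varian 2007; Edelman, Ostrovsky, and Schwarz 2007). Setting it equal to the top value is a convention. We ask what the auctioneer can guarantee without that convention, and how many reserve updates make up for the missing value.

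Earlier work does not settle these questions. With complete samples, a $(1-\epsilon)$-optimal price takes $\Theta(\epsilon^{-3})$ observations (Dhangwatnotai, Roughgarden, and Yan 2015; Huang, Mansour, and Roughgarden 2018; Jin et al. 2026). Jin et al. obtained the same rate from one sample followed by pricing queries, without charging for the revenue lost while querying. Menzel and Morganti (2013) showed that estimation from order statistics can be slower than from the parent distribution. Roughgarden and Schrijvers (2016) proved a lower bound for second-highest bids using irregular distributions. Marla, Xu, and Zhou (2026) studied offline data censored from below. The closest work is that of Cesa-Bianchi, Gentile, and Mansour (2013). For second-price auctions with values in $[0,1]$, they obtained nearly optimal additive regret in $O(\log\log M)$ stages without seeing the top value. We show that for relative loss over regular distributions the top value matters, and that so few stages cannot replace it.

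We make three contributions. First, we find the sample complexity and the optimal sample size. Second, we prove a lower bound for every number of updates, even when their timing depends on the data. Third, we give an algorithm that matches the form of this bound. For a unique best slot, the results are as follows.

| Number of updates $B$ | Optimal relative loss |
|---|---|
| $1$ | $\Theta(M^{-1/5})$ |
| a large constant | $M^{-1/4+2^{-2^{\Theta(B)}}}$ |
| unbounded, but $o(\log M)$ | $M^{-1/4+o(1)}$ |
| at least a large multiple of $\log M$ | $\Theta(M^{-1/3})$ |

The last rate cannot be improved even if every value is observed. The exponent in the second row converges doubly exponentially in $B$, whereas in batched bandits it converges geometrically, even with adaptive batch sizes (Perchet et al. 2016; Gao et al. 2019).

## 2 Preliminaries

We describe what the bids reveal and then express the choice of a reserve as a convex problem.

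### 2.1 GSP Mechanism and Its Bids

There are $N$ bidders and $K<N$ slots, with click-through rates $\theta_1\ge\dots\ge\theta_K>\theta_{K+1}=0$. Let $m\ge1$ be the number of slots with rate $\theta_1$, and put
$$d=m+3.$$
A unique best slot gives $d=4$. The positive constants $c,C$ depend only on $N$ and may change from line to line.

Order the values as $v_{(1)}\ge\dots\ge v_{(N)}$. Under reserve $r$, the $\nu$ bidders with values at least $r$ participate. In the lowest-revenue SNE, losers bid their values, ties favor higher values, and, with $b_{\nu+1}=r$,
$$\theta_{j-1}b_j=(\theta_{j-1}-\theta_j)v_{(j)}+\theta_jb_{j+1},\qquad 2\le j\le\min\{\nu,K\}.\tag{1}$$

We call $(\nu,b_2,\dots,b_\nu)$ the *record* of the round. By Eq. (1), it is a function of $r$, $\nu$ and $v_{(m+1)},\dots,v_{(N)}$. It reveals each of $v_{(m+1)}$ and $v_{(N)}$ whenever that value is at least $r$.

One admissible top bid is $b_1=\max\{r,v_{(m+1)}\}$, which is a function of the record. A guarantee that holds for every admissible top bid must therefore hold when only records are observed.

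### 2.2 Revenue with Known Value Distribution

Values are i.i.d. from a *regular* distribution $F$. This means that $F$ has finite mean, has a positive density $f$ on an interval in $[0,\infty)$, and has nondecreasing virtual value $\psi(v)=v-(1-F(v))/f(v)$. The last condition is equivalent to concavity of $\pi(q)=qF^{-1}(1-q)$.

Write $q(r)=1-F(r)$ and $P(r)=rq(r)$. Let $r^*$ maximize $P$, and put $P^*=P(r^*)$. If $T_k$ is the $k$-th highest of $N-1$ values, the expected revenue is
$$R(r)=N\sum_{k=1}^K(\theta_k-\theta_{k+1})\,E\{P(\max\{r,T_k\})\}.\tag{2}$$
The *loss* of $r$ is $\Delta(r)=1-R(r)/R(r^*)$. The upper bound in the next lemma is from the proof of Theorem 5 of Rong et al. (2017).

**Lemma 1.** *$P$ and $R$ are nondecreasing up to $r^*$ and nonincreasing afterwards, and*
$$F(\min\{r,r^*\})^{N-1}\Big(1-\frac{P(r)}{P^*}\Big)\le\Delta(r)\le1-\frac{P(r)}{P^*}.$$

*Proof.* Concavity of $\pi$ gives the monotonicity of $P$, and Eq. (2) passes it to $R$. It also gives, for every $t$,
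$$\frac{P(r)}{P^*}P(\max\{r^*,t\})\le P(\max\{r,t\})\le P(\max\{r^*,t\}).$$
The left inequality yields the upper bound. For the lower bound, the right inequality lets us restrict $R(r^*)-R(r)$ to the event that all $N-1$ values are below $\min\{r,r^*\}$. Then use $R(r^*)\le N\theta_1P^*$. □

We identify a reserve $r$ with the *point* $x=1/r$, so that zero reserve is the point $\infty$. Define
$$h(x)=\frac1{P(1/x)},\quad x^*=\frac1{r^*},\quad h^*=h(x^*),\quad S(\gamma)=\{x>0:h(x)\le h^*+\gamma\}.$$
Note that $q(1/x)=x/h(x)$. The convexity below is a form of the known convexity of $1/(1-F)$ (see Ewerhart 2013).

**Lemma 2 (Convex form).**

*(a) $h$ is convex, $h(x)\ge x$, and $h(y)\le h(x)+y-x$ for $y\ge x$.*

*(b) $S(\gamma)$ is a compact interval, $|S(\gamma)|\ge\gamma$, and $|S(t\gamma)|\le t|S(\gamma)|$ for $t\ge1$.*

*(c) Let $h_0\ge1$ be finite and convex on $(0,\infty)$, with $h_0(x)=x+\beta$ for large $x$, where $\beta>0$. For $\zeta>0$, the function $h=h_0+\zeta/x$ comes from a regular distribution with strictly increasing $\psi$ and density*
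$$f(1/x)=x^2\,\frac{h(x)-xh'(x)}{h(x)^2}.\tag{3}$$

*(d) In (c), suppose that $h^*\le2$ and that $h\ge h^*+g$ outside $(p,s)$, where $0<p<s\le1/2$ and $0<g\le1$. Then every point outside $(p,s)$ has loss at least $cg$.*

*Proof.* The map $(q,y)\mapsto(q/y,1/y)$ is an involution of the positive quadrant that sends segments to segments. It carries $\{0<y\le\pi(q)\}$ onto the epigraph of $h$, so $h$ is convex. Also $h(x)/x=1/q(1/x)$ is at least $1$ and tends to $1$ as $x\to\infty$. Hence all slopes are at most $1$, proving (a).

For (b), $S(\gamma)$ is compact because $P$ is continuous and vanishes at $0$ and $\infty$. It contains $[x^*,x^*+\gamma]$ by (a). By convexity it contains the image of $S(t\gamma)$ under contraction toward $x^*$ by the factor $t$.

For (c), set $q(1/x)=x/h(x)$. Differentiation gives Eq. (3), which is positive because $h_0-xh_0'$ decreases to $\beta$. We have $q(0+)=1$ and $q(v)\le1/(\zeta v^2)$, so this is a distribution with finite mean. Strict convexity of $h$ gives strict concavity of $\pi$ through the same map.

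For (d), the points $p,s,x^*$ all have sale probability at most $1/2$. Lemma 1 gives loss at least $2^{1-N}g/3$ at $p$ and $s$, and monotonicity of $R$ extends this outward. □

## 3 Problem Formulation

Values are drawn afresh in each of $M$ rounds. A *policy* chooses each reserve $r_t$ from the earlier records and its own randomness. An *update* is a round with $r_t\ne r_{t-1}$, and its timing may depend on the data. We study
$$L(M,B)=\inf_{\text{policies with at most }B\text{ updates}}\ \sup_{F\text{ regular}}\ E\Big\{\frac1M\sum_{t=1}^M\Delta(r_t)\Big\}.$$
The policy of Rong et al. has $B=1$. We call $\sum_t\Delta(r_t)$ the *total loss*.

## 4 Sample Size Optimization

We first treat policies that sample at zero reserve and then deploy one estimate.

**Theorem 3 (Optimal sample size).** *The minimax expected loss of a reserve estimated from $\tau$ zero-reserve rounds is $\Theta(\tau^{-1/d})$. With the best estimator, sampling for $\tau$ of the $M$ rounds has worst-case average loss $\Theta(\tau/M+\tau^{-1/d})$. Hence the optimal sample size is $\Theta(M^{d/(d+1)})$, with loss $\Theta(M^{-1/(d+1)})$.*

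The proof uses three lemmas. The first adapts the guarded empirical reserve of Dhangwatnotai, Roughgarden, and Yan (2015).

In each of $n$ rounds, let a fair coin select $Y$ from $v_{(m+1)}$ and $v_{(N)}$. Then $\Pr(Y\ge r)=\Phi(q(r))$, where
$$\Phi(q)=\tfrac12\Pr(\mathrm{Bin}(N,q)\ge m+1)+\tfrac12q^N.$$
Let $\hat q(r)$ be $\Phi^{-1}$ of the fraction of rounds with $Y\ge r$. For a guard $0<g\le1/4$, set
$$\hat P(r)=r\,\hat q(r)\,\mathbf 1\{\hat q(r)\ge2g\}.$$
The records determine $\hat P(r)$ whenever $r$ is at least the reserve in force.

**Lemma 4.** *Let $0<\delta\le1/2$. With probability at least $1-2\exp(-cng^{m+1}\delta^2)$, we have $\hat P\le(1+\delta)P$ everywhere, and $\hat P(r)\ge(1-\delta)P(r)$ whenever $q(r)\ge4g$.*

*Proof.* The empirical distribution function $\Gamma_n$ of $n$ uniform variables satisfies, for $0<t\le1$,
$$\Pr\Big(\sup_{u_0\le u\le1}|\Gamma_n(u)/u-1|>t\Big)\le2e^{-nu_0t^2/3}$$
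(Wellner 1978; see also Jin et al. 2026). Apply this to the uniform variables $\Phi(q(Y))$, with $u_0=\Phi(g)\ge g^{m+1}/2$.

The elasticity $q\Phi'(q)/\Phi(q)$ is continuous and positive on $(0,1]$ and tends to $m+1$ at $0$. Thus $|\ln(\hat q/q)|\le C|\ln(\Phi(\hat q)/\Phi(q))|$. Taking $t=c\delta$ gives $|\hat q/q-1|\le\delta$ wherever $q\ge g$. By monotonicity, prices with $q<g$ have $\hat q\le3g/2$ and fail the guard. Prices with $q\ge4g$ pass it. □

The next lemma limits the information in a record. Apart from the single number $F(r)$, the upper tail is visible only when $m+1$ bidders fall in it together.

**Lemma 5.** *Suppose that $f=\tilde f$ on $[0,z]$, that $|f/\tilde f-1|\le\sigma\le1$ everywhere, and that $F(r)=\tilde F(r)$. Then the Kullback–Leibler (KL) divergence between the two laws of a record at reserve $r$ is at most $C\sigma^2q(z)^{m+1}$.*

*Proof.* Define a richer observation. If more than $m$ values exceed $z$, reveal all values. Otherwise reveal the values that are at most $z$, and for each other value reveal only whether it is at least $r$. The record is a function of this observation.

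In the second case the likelihood ratio is exactly $1$, because the distribution functions agree at $z$ and at $r$. The first case has probability at most $\binom N{m+1}q(z)^{m+1}$, and there the ratio is within $2^N\sigma$ of $1$. Bounding KL divergence by $\chi^2$ divergence finishes the proof. □

A *tree of depth $J$* assigns an open interval $I_w$ of points to each node $w$ of a complete binary tree, and a regular distribution to each leaf. The intervals of two siblings are disjoint subsets of their parent's interval. Node $w$ has *parameters* $(\lambda_w,\kappa_w)$ if, at every point outside $I_w$:

- the loss is at least $\lambda_w$ under every leaf below $w$;
- the record laws of any two leaves below $w$ have KL divergence at most $\kappa_w$.

At a leaf we may take $\kappa_w=0$. The following nesting is in the style of the lower bounds for convex minimization of Nemirovski and Yudin (1983).

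**Lemma 6.** *For $J\ge1$ and $0<\epsilon\le1/100$, there is a tree of depth $J$ in which every node has parameters $(c16^{-J}\epsilon,\ C\epsilon^d)$. Under each leaf, every reserve $r\le1$ has loss at least $c$. For any two leaves, the KL divergence between the laws of the full value profile is at most $C\epsilon^3$.*

*Proof.* For a leaf $\omega\in\{-1,1\}^J$, put $u_0=y_0=0$ and
$$u_{j+1}=u_j+\omega_{j+1}4^{-j-1},\quad y_{j+1}=y_j+\tfrac12 16^{-j},\quad V_j(u)=y_j+4^{-j}|u-u_j|.$$
With $u=x/\epsilon-2$ and $\zeta=16^{-J}\epsilon^2/4$, define
$$h_\omega(x)=1+\epsilon\max_{0\le j\le J}V_j(u)+\zeta/x.$$
Lemma 2(c) applies. Give the ancestor at depth $j$ the interval $I_j=\{x:|u-u_j|<4^{-j}\}$. These intervals are nested, siblings are disjoint, and $I_0=(\epsilon,3\epsilon)$.

Write $t=4^j|u-u_j|$. Then
$$V_j=y_j+16^{-j}t,\qquad V_{j+1}\le y_j+16^{-j}(9/16+t/4).$$
So $V_{j+1}\le V_j$ outside $I_j$. By nesting, $h_\omega$ outside $I_j$ depends only on $\omega_1,\dots,\omega_j$.

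Inside $I_{j+1}$ we have $t<1/2$, so $V_j<y_{j+1}$. Hence $\max_jV_j(u_J)=y_J$, whereas $V_J\ge y_J+16^{-J}$ outside $I_J$. It follows that $h_\omega\ge h_\omega^*+\frac34 16^{-J}\epsilon$ outside $I_J$, and Lemma 2(d) gives the loss parameter.

All leaves coincide outside $I_0$. On $I_0$ we have $1\le h_\omega\le1+2\epsilon$ and $|xh_\omega'|\le4\epsilon$. By Eq. (3), density ratios are $1+O(\epsilon)$. They equal $1$ below $z=1/(3\epsilon)$, and $q(z)\le3\epsilon$. This gives the bound $C\epsilon^3$ for full profiles, and Lemma 5 gives $\kappa_w=C\epsilon^{m+3}$.

Finally, $h_\omega(1)\ge1.9$ and $h_\omega^*\le1.02$. Lemma 1 gives $\Delta(r)\ge\Delta(1)\ge c$ for $r\le1$. □

*Proof of Theorem 3.* For the upper bounds, take $g=\tau^{-1/d}$, which we may assume is at most $1/4$, and let $\bar r$ maximize $\hat P$. By concavity of $\pi$, some price with $q\ge4g$ has $P\ge(1-4g)P^*$. Lemmas 1 and 4 give
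$$\Pr(\Delta(\bar r)>4g+2\delta)\le2e^{-c\delta^2/g^2}\qquad(0<\delta\le1/2).$$
Integrating yields $E\{\Delta(\bar r)\}\le Cg$. Each sampling round loses at most $1$.

For the lower bounds, use Lemma 6 with $J=1$ and $\epsilon=c\tau^{-1/d}$. For small $c$, Pinsker's inequality puts the two laws of the $\tau$ records within total variation $1/2$. The two leaf intervals are disjoint. So under one leaf, the estimate misses that leaf's interval with probability at least $1/4$ and then loses at least $c\epsilon$. Each sampling round loses at least $c$ under either leaf. □

## 5 Lower Bound Derivation

A positive reserve reveals something about the hidden values, since the auctioneer sees how many bidders meet it. The next theorem limits what such experiments can achieve.

**Theorem 7.** *For all $M,B\ge1$,*
$$L(M,B)\ge c\Big(M^{-1/3}+2^{-10B}M^{-1/(d+\eta)}\Big),\qquad \eta=(3d)^{-6\cdot2^B}.$$
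*Moreover, $L(M,1)=\Theta(M^{-1/(d+1)})$. The lower bounds hold for all policies that use at most $B+1$ distinct reserves, however often they switch among them.*

We prove it with two lemmas. The first shows that each distinct reserve takes the policy down only one level of a tree.

**Lemma 8.** *Take a tree of depth $J$ and a policy that uses at most $J$ distinct reserves. Under some leaf, the expected total loss is at least*
$$G=2^{-7}\,64^{-J}\min_{w\ne\mathrm{root}}\lambda_w\min\{M,1/\kappa_w\}.$$

*Proof.* Suppose that it is below $G$ under every leaf. For $w$ at depth $j\ge1$, let $A_w$ be the event that at least $j$ distinct reserves are used and the first $j$ of them lie outside $I_w$. We construct, at each depth $j$, a node $w$ such that $\Pr(A_w)\ge4^{-j}$ under every leaf below $w$.

The law of the first reserve does not depend on the leaf. It avoids one of the two intervals at depth $1$ with probability at least $1/2$, which starts the induction.

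Given $w$ at depth $j$, put $p=4^{-j}$ and $t=\min\{M,\lceil p^2/(32\kappa_w)\rceil\}$. Fix a leaf below $w$. If $A_w$ holds and no $(j+1)$-th distinct reserve is chosen by round $t$, the total loss is at least $t\lambda_w$. By Markov's inequality, this has probability at most $G/(t\lambda_w)\le p/4$. So with probability at least $3p/4$, the event $A_w$ holds and a $(j+1)$-th reserve is chosen by round $t$. For $j=J$ this is a contradiction.

For $j<J$, choose a child $w'$ such that, with probability at least $3p/8$, this happens and the new reserve lies outside $I_{w'}$. Call this event $E$, so that $E\subseteq A_{w'}$.

Stop the history after round $t-1$, or earlier if a point of $I_w$ is chosen, just before its record is seen. The stopped history, including the policy's randomness, determines $E$. By the chain rule, its laws under two leaves below $w$ have KL divergence at most $(t-1)\kappa_w\le p^2/32$. Their total variation is thus at most $p/8$. Hence $\Pr(A_{w'})\ge p/4$ under every leaf below $w'$. □

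The second lemma builds a tree in which even the order of magnitude of the optimal reserve is unknown.

**Lemma 9.** *Let $\Lambda=3\cdot2^J-2$, $\xi=(3d)^{-\Lambda}$ and $\epsilon=M^{-1/d}$. If $M\ge C$ and $\epsilon^{-\xi/2}\ge10$, there is a tree of depth $J$ in which every node satisfies*
$$\lambda_w\min\{M,1/\kappa_w\}\ge c\,2^{-J}M\epsilon^{1-\xi/3}.$$

*Proof.* For $0\le i\le\Lambda$, let $\delta_i=(3d)^i\xi/2$ and $e_i=\epsilon^{1-\delta_i}$. Then $\epsilon\le e_i\le\sqrt\epsilon$ and $e_{i+1}\ge10e_i$. The root has interval $(e_0,e_\Lambda)$. The children of $(e_i,e_k)$ are $(e_{i+1},e_{(i+k)/2})$ and $(e_{(i+k)/2},e_{k-1})$. At depth $j$ we have $k-i=3\cdot2^{J-j}-2$, so this is well defined.

Fix a leaf, and let $(p_j,s_j)$ be the interval of its ancestor at depth $j$. Set $y_0=1$, $y_{j+1}=y_j+2^{-j}s_{j+1}$, and
$$V_j(x)=y_j+2^{-j}\max\{x,\ s_j(2-x/p_j)_+^3\},\qquad h=\max_{0\le j\le J}V_j+\zeta/x,$$
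where $\zeta=16^{-J}\epsilon^2/4$. Lemma 2(c) applies, since $\max_jV_j=1+x$ for large $x$.

Put $W_j=y_j+2^{-j}\max\{x,8s_j\}$. Then $V_j\le W_j$ and $W_{j+1}\le y_j+2^{-j}\max\{x,5s_{j+1}\}\le W_j$. Therefore
$$V_k(x)\le y_j+2^{-j}\max\{x,5s_{j+1}\}\qquad(k>j).\tag{4}$$
For $i<j$ we have $p_j\ge2p_i$ and $s_j\le s_{i+1}$, so
$$V_i(x)=y_i+2^{-i}x\le y_j\qquad(i<j,\ p_j\le x\le s_j).\tag{5}$$

*Loss.* Eqs. (4) and (5) give $\max_kV_k(2p_j)\le y_j+2^{-j}s_j/2$. Outside $(p_j,s_j)$ we have $V_j\ge y_j+2^{-j}s_j$. Allowing for $\zeta/x$, we get $h\ge h^*+2^{-j-2}s_j$ there. Lemma 2(d) gives $\lambda_w=c2^{-j}s_j$.

*Information.* Let $w$ have depth $j<J$ and right end $s=s_j=e_k$, and put $s'=e_{k-1}$. Every leaf below $w$ has $s_{j+1}\le s'$. By Eq. (4), two such leaves can differ only at points $x\in(p_j,5s')$ with $V_j(x)\le y_j+5\cdot2^{-j}s'$.

At those points both functions are $y_j+O(s')$. By Eq. (5), the active piece has index at least $j$, and there are three cases.

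- A linear piece gives $|xh'|\le Cs'$.
- A cubic piece of index above $j$ gives $|xh'|\le Cs'$.
- The cubic piece of index $j$ satisfies $s(2-x/p_j)^3\le5s'$, which gives $|xh'|\le Cs^{1/3}(s')^{2/3}$.

By Eq. (3), density ratios are $1+O(s^{1/3}(s')^{2/3})$. Lemma 5 with $z=1/(5s')$ gives $\kappa_w=Cs^{2/3}(s')^{d-2/3}$. Since $\delta_k=3d\,\delta_{k-1}$,
$$\frac{\lambda_w}{\kappa_w}\ge c2^{-j}\epsilon^{-(d-1)-2\delta_{k-1}/3}\ge c2^{-J}M\epsilon^{1-\xi/3}.$$
The same lower bound holds for $\lambda_wM$ at every node, because $s_j\ge\epsilon^{1-\xi/2}$. □

*Proof of Theorem 7.* Take Lemma 6 with $J=1$ and $\epsilon=cM^{-1/3}$. Even the laws of all $NM$ values are within total variation $1/2$. Applying the two-point argument of Theorem 3 to each round, and averaging over the two leaves, gives $L\ge cM^{-1/3}$. This term is the analogue of the bound of Huang, Mansour, and Roughgarden (2018). It also covers bounded $M$.

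Next take $J=B+1$ and $\epsilon=M^{-1/d}$. If $\epsilon^{-\xi/2}\ge10$, Lemmas 8 and 9 give $L\ge c2^{-7B}\epsilon^{1-\xi/3}$. Otherwise Lemmas 6 and 8 give $L\ge c2^{-10B}\epsilon\ge c2^{-10B}\epsilon^{1-\xi/3}/10$. In either case the claim follows from $(1-\xi/3)/d\le1/(d+\xi)$ and $\xi\ge\eta$.

For $B=1$, take the tree of Lemma 6 with $J=1$ and $\epsilon=M^{-1/(d+1)}/100$. Choose $Z>1/\epsilon$ with $P(Z)\le P^*/2$ under both leaves, and enlarge the root interval to $(1/Z,1)$. By Lemmas 1 and 6, the root now has parameters $(c,C\epsilon^d)$. Join this tree, under a new root, to a copy in which all values are multiplied by $Z$. Lemma 8 gives total loss at least $c\min\{\epsilon^{-d},M\epsilon\}$. Theorem 3 supplies the matching upper bound. □

## 6 Algorithm and Its Analysis

Our algorithm first finds the rough magnitude of the optimal reserve, which determines how long it should sample. It then refines the estimate by counting participants. The refinement is an interval-elimination method in the spirit of Agarwal et al. (2011), with a loss budget for each trial.

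**Theorem 10.** *For all integers $a\ge1$ and $M\ge2$,*
$$L(M,164a)\le C\Big(M^{-1/3}+2^{-a/2}M^{-1/(d+\eta)}\log M\Big),\qquad\eta=2^{1-2^a}.$$

We may assume that $M$ is large. We may also assume $a\le\lceil\log_2M\rceil$, since the first term dominates at that value of $a$. Set
$$\gamma=\min\{1/10,\ 2^{a/d}M^{-1/(d+\eta)}\},\qquad\gamma_k=2^{-k}\gamma.$$
Let $\bar k$ be the largest $k\le a$ with $\gamma_k\ge M^{-1/3}$. Put $\epsilon=\gamma_{\bar k}$ and $n_k=\lceil(\gamma_k\epsilon)^{-3/2}\rceil$. Define $x_0=\gamma$ and $x_i=\gamma^{1-2^{i-1}\eta}$ for $1\le i\le2^a$, so that $x_{2^a}=1$.

A round at point $x$ yields $Z=\nu/(Nx)\in[0,1/x]$. This variable has mean $p(x)=P(1/x)$ and variance at most $P^*/x$. From an average $\bar Z$ we form $\hat h(x)=1/\max\{\bar Z,1/4\}$. With $\bar h=\min\{h,4\}$,
$$|\hat h(x)-\bar h(x)|\le16\,|\bar Z-p(x)|.\tag{6}$$

**Algorithm 1: Reserve learning with few updates**

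1. **Scale.** Run $C\log M$ rounds at zero reserve. Form $\hat P$ with $g=1/20$, and take $\max\hat P/1.05$ as the unit of money.
2. **Search.** Start with $(lo,hi)=(0,2^a)$. While $hi-lo>1$, let $i=(lo+hi)/2$ and run $C\gamma^{-3}\log M$ rounds at each of $x_i$ and $2x_i$. Set $hi=i$ if $\hat h(2x_i)-\hat h(x_i)>2\gamma$, and $lo=i$ otherwise.
3. **Sample.** Put $u=x_{lo}$ and $u'=2x_{hi}$. Run $C\gamma^{-2}u^{-(m+1)}\log M$ rounds at $u'$.
   - Form $\hat P$ with $g=u/32$. On $(0,u']$ let $\tilde h(x)=1/\hat P(1/x)$, $\mu=\min\tilde h$ and $T=\{\tilde h\le\mu+5\gamma\}$.
   - Let $I_0=[\inf T,\sup T]$, with the left end moved to $0$ if $\inf T\le\frac12\sup T$.
   - Give one point of $T$ the *score* $1/(\mu+6\gamma)$.
4. **Refine.** For $k=0,\dots,\bar k-1$, let $H_k$ be the highest score before level $k$, and cut $I_k$ into 160 equal cells.
   - At each right endpoint $x\ge\gamma_k/160$ of a cell, run a *trial* of up to $n_k$ rounds. Abort it once its running sum $\sum(H_k-Z)$ exceeds $5n_k\gamma_k$.
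   - Give each completed trial the score $\min\{2,\bar Z-\gamma_k\}$.
   - Among the completed trials of this level, keep the points whose $\hat h$ is within $3\gamma_k/4$ of the smallest. Let $I_{k+1}$ be their convex hull, extended by one cell on each side and intersected with $I_k$. If no trial completes, let $I_{k+1}=I_k$.
5. **Deploy.** Use a point of highest score in all remaining rounds.

The policy stops after round $M$, and keeps its current reserve if a step is undefined. It makes at most $162a+2\le164a$ updates. The next two lemmas analyze its two halves.

**Lemma 11.** *With probability at least $1-(2a+2)/M^2$, Steps 1–3 have total loss at most $Ca\gamma^{-(d-1+\eta)}\log M$, and*

- *$1\le P^*\le2$;*
- *$S(\gamma)\subseteq I_0$ and $|I_0|\le20|S(\gamma)|$;*
- *the scored point $x$ satisfies $P^*-40\gamma\le H_0\le p(x)$.*

*Proof.* Choose the constants so that each of the $2a+2$ estimates below fails with probability at most $M^{-2}$, and assume that none fails.

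In Step 1, Lemma 4 with $\delta=1/20$ gives $0.76P^*\le\max\hat P\le1.05P^*$. In the new unit, $1\le P^*\le2$, $x^*\le h^*\le1$, and $\Delta(1/x)\le2(h(x)-h^*)$.

In Step 2, Bernstein's inequality and Eq. (6) give $|\hat h-\bar h|\le\gamma/2$. Call $x$ *low* if $\max\{x,x^*\}\in S(3\gamma)$, and *high* if $S(\gamma)\subseteq(0,2x]$. By Lemma 2(a), $x_0$ is low and $x_{2^a}$ is high.

If the test at $x$ sets $hi$, then $h(2x)>h(x)+\gamma$, and convexity makes $x$ high. Otherwise $\bar h(2x)-\bar h(x)\le3\gamma$, and we claim that $x$ is low. This is immediate if $x\le x^*$. If $x>x^*$, then $h(x),h(2x)\le3$, so convexity gives $h(x)-h^*\le h(2x)-h(x)\le3\gamma$. Consequently
$$x^\circ:=\max\{u,x^*\}\in S(3\gamma)\cap[u,u'],\qquad S(\gamma)\subseteq(0,u'].$$

In Step 3, apply Lemma 4 with $\delta=\gamma/4$. It gives $\tilde h\ge\bar h-\gamma$ on $(0,u']$. On $D=S(3\gamma)\cap[u/4,u']$, the sale probability $x/h(x)$ is at least $u/8=4g$, so $\tilde h\le h+\gamma$ there. Since $x^\circ\in D$,
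$$h^*-\gamma\le\mu\le h^*+4\gamma,\qquad D\subseteq T\subseteq S(10\gamma).$$
Hence $|I_0|\le2|S(10\gamma)|\le20|S(\gamma)|$.

Points of $S(\gamma)$ that are at least $u/4$ lie in $D$. If $S(\gamma)$ has a smaller point, then both $u/4$ and $x^\circ$ lie in $D$, so $I_0$ extends to $0$. Thus $S(\gamma)\subseteq I_0$. The bounds on $H_0$ follow from $h(x)\le\mu+6\gamma\le h^*+10\gamma$ on $T$.

Steps 1 and 2 last at most $Ca\gamma^{-3}\log M$ rounds, and $3\le d-1$. Each round of Step 3 loses at most $2u'$, since $x^*\le u'$. Finally, $x_1=\gamma^{1-\eta}$ and $x_{i+1}=x_i^2/\gamma$ for $i\ge1$. Hence $x_{i+1}/x_i^{m+1}\le\gamma^{-m-\eta}$ for all $i$, and Step 3 loses at most $C\gamma^{-(m+2+\eta)}\log M$. □

**Lemma 12.** *Given the three properties listed in Lemma 11, Steps 4 and 5 have expected total loss at most $C(\epsilon^{-2}+M\epsilon)$.*

*Proof.* For each trial, imagine all $n_k$ observations drawn, even if it is aborted. Call the trial *accurate* if every partial sum of $Z-p(x)$ has absolute value at most $n_k\gamma_k/128$. Put $\rho_k=(\epsilon/\gamma_k)^{3/2}$. Whatever happened earlier, $Z$ has variance at most $320/\gamma_k$. Kolmogorov's inequality and the bound $(y-\gamma_k)_+\le y^2/\gamma_k$ give
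$$\Pr(\text{inaccurate})\le C\rho_k,\qquad E\{(\bar Z-\gamma_k-p(x))_+\}\le C\gamma_k\rho_k.\tag{7}$$
Note that $\sum_{k\le\bar k}\gamma_k\rho_k\le C\epsilon$.

We show by induction that, if all trials before level $k$ are accurate, then
$$S(\gamma_k)\subseteq I_k,\qquad|I_k|\le20|S(\gamma_k)|,\qquad P^*-40\gamma_k\le H_k\le P^*.\tag{8}$$
Assume Eq. (8), and that the trials of level $k$ are accurate. By Lemma 2(b), the cell length lies between $\gamma_k/160$ and $|S(\gamma_k)|/8\le|S(\gamma_k/8)|$. So every right endpoint is tried, and one lies in $S(\gamma_k/8)$. Points of $S(\gamma_k)$ have $p\ge P^*-4\gamma_k$, so their trials complete.

By Eq. (6), completed trials satisfy $|\hat h-\bar h|\le\gamma_k/8$. The smallest estimate is therefore in $[h^*-\gamma_k/8,\ h^*+\gamma_k/4]$. All tried points in $S(\gamma_k/2)$ are kept, and all kept points lie in $S(9\gamma_k/8)$. Thus $S(\gamma_{k+1})\subseteq I_{k+1}$, and
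$$|I_{k+1}|\le(9/8+2/8)\,|S(\gamma_k)|\le3|S(\gamma_{k+1})|.$$
No score exceeds $P^*$, and the point in $S(\gamma_k/8)$ scores at least $P^*-2\gamma_k$. This completes the induction.

The sequence $H_k$ never decreases. Splitting according to the first level with an inaccurate trial gives, for $k\le\bar k$,
$$E\{(P^*-H_k)_+\}\le40\gamma_k+C\sum_{j<k}\gamma_j\rho_j\le C\gamma_k.\tag{9}$$

When a trial ends, its running sum is at most $5n_k\gamma_k+2$. We have $\Delta(1/x)\le P^*-p(x)$. So by Wald's identity, the trial's expected total loss given the past is at most
$$5n_k\gamma_k+2+n_k(P^*-H_k)_+.$$
By Eq. (9), Step 4 loses at most $C\sum_kn_k\gamma_k\le C\epsilon^{-2}$ in expectation.

For the deployed point $x$, the difference $P^*-p(x)$ is at most $(P^*-H_{\bar k})_+$ plus the sum of $(\text{score}-p)_+$ over all completed trials. Eqs. (7) and (9) bound its expectation by $C\epsilon$. □

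*Proof of Theorem 10.* Failure in Lemma 11 adds $O(1)$ to the expected total loss. Since $\epsilon^{-2}\le M\epsilon$, the expected average loss is at most
$$C\epsilon+Ca\gamma^{-(d-1+\eta)}M^{-1}\log M.$$
Write $Q=2^{-3a/4}M^{-1/(d+\eta)}$. As $d\ge4$, we have $\epsilon\le\max\{2M^{-1/3},Q\}$. If $\gamma=1/10$, the second term is $O(M^{-1}\log^2M)$. Otherwise it is at most $CaQ\log M$, and $a2^{-3a/4}\le C2^{-a/2}$. □

**Corollary 13 (Number of updates).** *Achieving loss $O(M^{-1/d}\log M)$ takes $\Theta(\log\log\log M)$ updates. For every fixed $\alpha\in(1/d,1/3]$, achieving loss $O(M^{-\alpha})$ takes $\Theta(\log M)$ updates.*

*Proof.* For sufficiency, apply Theorem 10 with the least $a$ such that $2^a\ge1+\log_2\log M$, and with $a=\lceil\log_2M\rceil$, respectively.

If $B\le\frac12\log_2\log\log M$, the parameter in Theorem 7 is $\eta\ge\exp(-C\sqrt{\log\log M})$. The lower bound then exceeds $M^{-1/d}$ by more than any power of $\log M$. Theorem 7 also shows that loss $O(M^{-\alpha})$ requires $2^{10B}=\Omega(M^{\alpha-1/d})$. □

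## 7 Conclusion and Discussion

We determined the cost of the values that GSP bids do not reveal. With $m$ slots tied for best, the sample complexity rises from $\epsilon^{-3}$ to $\epsilon^{-(m+3)}$. Logarithmically many reserve updates are necessary and sufficient to recover the full-information loss.

The upper bounds use only $\nu$, $v_{(m+1)}$ and $v_{(N)}$. The lower bounds allow the auctioneer to see all but the top $m$ values, even those below the reserve. The results therefore also hold for English auctions with recorded drop-out prices, where $d=4$, and for ascending auctions of $K$ identical units, where $d=K+3$.

These are worst-case results for fixed $N$. The hard distributions have heavy tails and an optimal reserve that is rarely met, and we have not tuned the constants for practical use. The exact exponent for each fixed $B\ge2$ remains open, as do the constants multiplying $B$ and the need for the factor $\log M$ in Theorem 10.
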